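# Pairwise Payments in Distributed Stochastic Gradient Descent: Truthfulness Fails on Symmetric Networks and Holds for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proposed to deter gradient manipulation in distributed stochastic gradient descent by payments that two neighbors compute from their own two sequences of iterates. We ask on which networks *any* payment of this kind can make the algorithm truthful. For distributed mean estimation, the answer depends discontinuously on the mixing weights. On rings, square tori, hypercubes and all other edge-transitive graphs with equal weights, every pairwise payment leaves some agent a gain bounded away from zero. In contrast, for almost every choice of weights on any connected graph with at least three agents, bounded pairwise payments are exactly incentive compatible when gradients are noiseless. With stochastic gradients and minimum degree at least two, they reduce the gain from arbitrary manipulation to the order of the last stepsize. The algorithm is unchanged and no message is added. Finally, if an agent can send different iterates to different neighbors, pairwise payments fail for every choice of weights.

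## I. Introduction

In distributed stochastic gradient descent (SGD), each agent averages its model with those of its neighbors and takes a local gradient step. When data are heterogeneous, an agent can pull the shared model toward its own optimum by altering that step. Payments can remove this incentive, but they are usually computed by a party that hears from everyone.

Chen and Wang [1] dispense with that party. Their payment across an edge depends only on the iterates of the two endpoints. Both endpoints can therefore check it, and the budget balances automatically. They analyze one such formula, against gradient amplification and zero-mean noise.

We study the whole class of these payments, against unrestricted manipulation. The difficulty is that an edge which observes a manipulation may be unable to tell which endpoint caused it. Whether it can tell turns out to depend on the symmetry of the weights.

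### A. Related literature

**Payments for truthful optimization.** The federated mechanisms of [2], [3] use a server. Distributed Vickrey–Clarke–Groves mechanisms [4], [5] cover arbitrary deviations, but a center sets the taxes. The taxes in [6] are local, but require specially designed messages and are shown to balance at equilibrium. The closest work is [1]. We know of no earlier lower bound for its class of payments, and no result in that class for arbitrary deviations.

**Budget balance and attribution.** Efficiency, dominant-strategy truthfulness and budget balance are generally incompatible, even with a server [7]. Quadratic preferences are a classical exception [8], which makes mean estimation a suitable setting for isolating the effect of locality. We borrow the cancellation of balanced payments from [7] and rebates to third parties from [8]. The role of distinguishing two deviators is familiar from repeated games [9].

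**Fault identification in consensus networks.** Generic weights are known to help honest agents identify faulty ones [10], [11], and our residuals come from that tradition. There the observer is honest and uses its entire neighborhood. Here only two sequences count as evidence, and either may be forged. Our last impossibility result uses the covering technique of [12].

**Table I. Comparison with earlier mechanisms.**

| Approach | Payment computed by | Deviations covered | Always budget balanced? |
|---|---|---|---|
| [3] | server | amplification and noise | yes |
| [4], [5] | center | arbitrary | no |
| [1] | two endpoints | amplification and noise | yes |
| This paper (mean estimation) | two endpoints | arbitrary | yes |

### B. Contributions

- On a regular edge-transitive network with equal weights and local means in $[0,1]$, every pairwise payment leaves a gain of at least $\frac{N-2}{16N}-o(1)$, however large the payment is (Theorem 1).
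- Without local broadcast, a constant gain remains on every network (Theorem 2).
- An explicit spectral condition holds for almost all weights on every connected graph (Lemma 2). With noiseless gradients, it yields exact incentive compatibility with bounded payments (Theorem 3).
- With stochastic gradients and no leaves, the same condition limits the gain to $O(T^{-v})$ for stepsizes of order $t^{-v}$. Profitable deviations preserve the convergence rate (Theorem 4).

Section II gives the model and Section III constructs the mechanism. Section IV states the main results, Section V applies them, and Section VI concludes. Proofs are in the Appendix.

*Notations:* We write $j\sim i$ for adjacency, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and an overbar for an average over agents. The average and maximum degrees are $\bar d$ and $d_{\max}$. For random $X$, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Constants may depend on $W,\lambda_0,v,\sigma$ below, but not on the means, the time parameters or the deviation.

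## II. Problem Formulation and Preliminaries

### A. Distributed mean estimation

We use the problem of [1, Sec. II-B], with a scalar parameter. Agent $i\in[N]$ has mean $\mu_i\in[0,1]$ and loss $f_i(\theta)=\frac12(\theta-\mu_i)^2$, so the optimum is $\bar\mu$. In round $t$ it draws $\zeta_{i,t}=\mu_i+\xi_{i,t}$, where the $\xi_{i,t}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$. Its stochastic gradient is $\theta_{i,t}-\zeta_{i,t}$.

Any manipulated gradient can be written as $\theta_{i,t}-z_{i,t}$. We call $z_i$ the agent's *input*; truthful play is $z_i=\zeta_i$. Distributed SGD is then
$$\theta_{t+1}=(W-\lambda_tI)\theta_t+\lambda_tz_t,\qquad \theta_0=0,\quad 0\le t<T. \tag{1}$$
As in [1], each agent sends the same iterate to all its neighbors.

**Assumption 1.** The graph $G$ is connected and $N\ge3$. The stepsizes are $\lambda_t=\lambda_0(t+1)^{-v}$ with $\lambda_0,v\in(0,1)$. The weights $w_{ij}=w_{ji}$ are positive on edges and zero on non-edges, and $w_{ii}=1-\sum_{j\sim i}w_{ij}>\lambda_0$.

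This assumption holds throughout. The admissible edge weights form a nonempty open set, and "almost every" refers to Lebesgue measure on it.

### B. Motivating example

For $\rho\in\mathbb R$, define the sequence $\phi^\rho$ by
$$\phi^\rho_0=0,\qquad \lambda_{t+1}\phi^\rho_{t+1}=(\rho-\lambda_t)\lambda_t\phi^\rho_t+\lambda_t. \tag{2}$$
Consider a triangle with $\sigma=0$ and agent 3 truthful. By Lemma 1 below, the iterates of agents 1 and 2 reveal exactly the two sequences
$$z_1+w_{13}\mu_3\phi^{w_{33}},\qquad z_2+w_{23}\mu_3\phi^{w_{33}}.$$

Suppose all edge weights equal $w$, and put $a=1+w\phi^{1-2w}$. If agents 2 and 3 have mean 0 and agent 1 feeds $a$, the edge sees $(a,0)$. If agents 1 and 3 have mean 1 and agent 2 feeds $1-a$, it again sees $(a,0)$. A fine on the deviator in the first scenario is a reward to the deviator in the second.

By symmetry, the same input $a$ confuses both of agent 1's edges at once. If instead $w_{22}\ne w_{33}$, the two edges call for different forgeries, and agent 1 has only one input.

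### C. Game-theoretic framework

**Strategic behaviors.** Let $\mathcal F_t$ be generated by all samples before round $t$ and the deviator's independent private randomness. A *deviation* is any square-integrable input with $z_{i,t}$ measurable with respect to $\mathcal F_{t+1}$. It may depend on $\mu$. A *shift* is a deviation that adds a deterministic sequence to $\zeta_i$.

**Rewards.** Agent $i$ suffers $f_i(o_{i,T})$. Either $o_{i,t}=\theta_{i,t}$ for all agents, or $o_{i,t}=\bar\theta_t$ for all agents. Both conventions occur in [1], and our results hold for each. By linearity,
$$o_{i,t}=r_{i,t}(z_i)+q_{i,t},$$
where $r_{i,t}$ is a known linear functional and $q_{i,t}$ is linear in the other agents' inputs.

**Definition 1 (Pairwise payment).** A pairwise payment assigns to each edge a measurable function $P_{ij}=-P_{ji}$ of $(\theta_{i,t},\theta_{j,t})_{t\le T}$, the amount $i$ pays $j$. It may depend on $W$, the stepsizes, $\sigma$ and $T$. Agent $i$'s cost is
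$$J_i=\mathbb E\Big[f_i(o_{i,T})+\sum_{j\sim i}P_{ij}\Big].$$

We assume that payments are integrable whenever the exchanged sequences are truthful ones plus deterministic sequences. Mechanism 1 of [1], summed over time, is such a payment.

**Definition 2 ($\epsilon$-incentive compatibility).** A payment is $\epsilon$-incentive compatible if, for every $\mu\in[0,1]^N$, no agent can lower its cost by more than $\epsilon$ by deviating while the others are truthful. Let $\epsilon_T^*(W)$ be the infimum of the values of $\epsilon$ attained by pairwise payments.

**Remark 1.** A server that sees all iterates has no difficulty. It recovers the inputs and charges agent $i$ the amount $\frac{N-1}2r^2-rq_{i,T}$, where $r=r_{i,T}(z_i)$. Each term of this charge involves at most two agents and can be handed to a third, as in [8]. The cost becomes $\frac N2\mathbb E(r-\mu_i/N)^2$ plus a constant. By Lemma 5 in the Appendix, the gain is $O(\lambda_T)$ for every $W$, with a balanced budget.

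## III. Payment Mechanism Design

We first identify what an edge observes. For $j\sim i$, put $U=[N]\setminus\{i,j\}$ and
$$B_{ij}=W_{UU},\qquad b_{ij}=(w_{ik})_{k\in U},\qquad h_{ij}=(I-B_{ij})^{-1}b_{ij}.$$
The matrix $I-B_{ij}$ is positive definite because $G$ is connected. Vectors indexed by $U$ are extended by zero when needed. Define $\beta_0=0$ and
$$\beta_{t+1}=(B_{ij}-\lambda_tI)\beta_t+\lambda_tz_{U,t},\qquad n_{ij,t}=\frac{b_{ij}^\top\beta_t}{\lambda_t},\qquad y_{ij}=z_i+n_{ij}. \tag{3}$$
The *residual* $y_{ij}$ does not depend on $z_j$, and $n_{ij}$ depends on neither $z_i$ nor $z_j$.

**Lemma 1.** The pair $(y_{ij},y_{ji})$ is the unique pair of inputs at $i$ and $j$ that reproduces $(\theta_i,\theta_j)$ when all other inputs are zero. It is a linear function of $(\theta_i,\theta_j)$.

*Proof.* See Appendix B.

Let $\psi_{ij}^\rho$ be the orthogonal projection of $b_{ij}$ onto $\ker(B_{ij}-\rho I)$. Put
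$$R_{ij}=\{\rho:\psi_{ij}^\rho\ne0\},\qquad R_i=\bigcup_{j\sim i}R_{ij},$$
so that $|R_i|<N^2$. Let $V_{ij}$ be the set of agents in $U$ joined to $i$ by a path avoiding $j$. Each $\psi_{ij}^\rho$ is supported on $V_{ij}$.

**Definition 3 (Separating weights).** The matrix $W$ is *separating* if

- (S1) $\bigcap_{j\sim i}R_{ij}=\emptyset$ for every $i$;
- (S2) the vectors $\psi_{ij}^\rho$ span $\mathbb R^{V_{ij}}$ for every $i$ and $j\sim i$.

By (S1), any mode that agent $i$ might forge is absent from truthful play on one of its edges.

**Lemma 2.** On every connected graph, the non-separating weights lie in a closed set of measure zero.

*Proof.* See Appendix C.

For the rest of this section, let $W$ be separating and let every degree be at least two. For $m\ne i$, fix a neighbor $\pi_m(i)$ of $i$ lying off a shortest path from $i$ to $m$. Then $m\in V_{i\pi_m(i)}$, and in particular $\pi_m(i)\ne m$. Put $K=2N^2$ and fix a round $S\le T-K$.

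The next lemma provides estimates of $\mu_m$ whose sum over the edges at $i$ cannot be influenced by $i$.

**Lemma 3.** For all large $S$ and all $m\neq i$, there are linear functionals $\Gamma_{ik}^m$, $k\sim i$, of the coordinates $S,\dots,S+K-1$ of a sequence, with coefficients bounded by $S^{O(1)}$, such that $\sum_{k\sim i}\Gamma_{ik}^m=0$ and, under truthful play,
$$\mathbb E\big[\Gamma_{ik}^m(y_{ik})\mid\mathcal F_S\big]=\begin{cases}\mu_m,&k=\pi_m(i),\\0,&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix D.

To preserve this cancellation, all edges at $i$ must multiply their estimates by the same quantity, so we use a function of $\theta_i$ alone. The recipient also influences $\theta_i$. The next lemma compensates for that influence.

**Lemma 4.** Fix $m$ and constants $p_{lm}$, $l\ne m$. There are linear functions $A_i^m$ of $\theta_{i,1},\dots,\theta_{i,S}$, for $i\ne m$, with coefficient $\ell^1$ norm $O(S)$, such that for every $l\ne m$,
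$$A_l^m-\sum_{i:\,\pi_m(i)=l}A_i^m-p_{lm}\,r_{l,S}(z_l)$$
does not depend on $z_l$.

*Proof.* See Appendix E.

> **Mechanism 1 (from agent $i$'s perspective)**
>
> **Parameters:** a neighbor $j(i)$; $\delta=\min\{\sqrt{\lambda_S},(T-S)\lambda_S\}$; and $p_{im}=-\frac1N\big(1+(N-1)h_{ij(i)}(m)\big)$ in Lemma 4.
>
> 1. With $\hat r_{i,t}=r_{i,t}(y_{ij(i)})$, pay agent $j(i)$
> $$\tfrac{N-1}2\,\hat r_{i,S}^{\,2}+\tfrac1{2\delta}\,(\hat r_{i,T}-\hat r_{i,S})^2 .$$
> 2. Pay each neighbor $k$ the signed amount $\sum_{m\ne i}A_i^m\,\Gamma_{ik}^m(y_{ik})$.

By Lemma 1, the net transfers form a pairwise payment. Step 1 charges the agent for its influence on the model. Step 2 adds, in expectation, the linear price that makes truthful influence nearly optimal.

## IV. Incentive-Compatibility and Convergence Analysis

### A. Impossibility results

**Definition 4.** The matrix $W$ is *edge-homogeneous* if, for every $i$ and integer $p\ge0$, the pair $\big((W^p)_{ij},(W^p)_{jj}\big)$ is the same for all $j\sim i$.

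This holds for equal weights on an edge-transitive graph. Indeed, for $j,k\sim i$, an automorphism sends $(i,j)$ to $(i,k)$ or to $(k,i)$, and either case gives the equalities. It also holds for equal weights on a distance-regular graph, where $(W^p)_{ij}$ depends only on the distance from $i$ to $j$.

**Theorem 1 (Symmetric networks).** If $W$ is edge-homogeneous, then for every $\sigma\ge0$,
$$\liminf_{T\to\infty}\epsilon_T^*(W)\ \ge\ \frac{N-2}{16N}\cdot\frac{\bar d}{d_{\max}}. \tag{4}$$
This remains true if only shifts are allowed.

*Proof.* See Appendix F.

With no payments, the gain is at most $\frac12+o(1)$. On a regular symmetric network, pairwise payments therefore improve the worst-case gain by at most an absolute constant factor.

**Remark 2.** Shifts lie outside the action space of [1], so Theorem 1 does not contradict the guarantee stated there. It shows that, on these networks, no pairwise formula can make the gain arbitrarily small once an agent may add a bias to its gradient.

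Next, suppose that a deviator may send a different sequence to each neighbor. The payment $P_{ij}$ then depends on the two sequences exchanged on that edge. The deviator's own model is the sequence it sends to one fixed neighbor.

**Theorem 2 (Private messages).** In this model, $\liminf_T\epsilon_T^*(W)>0$ for every $W$ and every $\sigma\ge0$. If $G$ is 2-connected, (4) holds for every $W$.

*Proof.* See Appendix G.

### B. Truthfulness under generic weights

**Theorem 3 (Noiseless gradients).** Let $W$ be separating, $\sigma=0$ and $T\ge N^2$. There is a $0$-incentive compatible pairwise payment with $|P_{ij}|\le3N^2$.

*Proof.* See Appendix H.

**Theorem 4 (Stochastic gradients).** Let $W$ be separating, let every degree be at least two, and let $\sigma\ge0$. For all large $S$ and all $T\ge S+K$, Mechanism 1 has the following properties.

1. It is $O(\delta)$-incentive compatible.
2. If a unilateral deviation by agent $l$ does not increase its cost, then $\mathbb E(o_{l,T}-\bar\mu)^2=O(\delta)$.
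3. Under truthful play, $\|P_{ij}\|_2\le S^{O(1)}$, uniformly in $T$.

*Proof.* See Appendix I.

Taking $S=T-K$ gives $\epsilon_T^*(W)=O(T^{-v})$. Part 2 then gives the mean squared error rate of truthful SGD. Alternatively, for a small target $\epsilon$, take $S$ of order $\epsilon^{-2/v}$. The gain is then at most $\epsilon$ for every $T\ge S+K$, and the payments have $L^2$ norm polynomial in $1/\epsilon$, independently of $T$.

## V. Evaluation on Standard Topologies

The experiments in [1] use a ring of five agents with edge weights $0.3$. For mean estimation on this network with $\lambda_0<0.4$, Theorem 1 gives
$$\liminf_T\epsilon_T^*\ge 3/80 .$$
Now perturb each weight independently and uniformly within $[-\eta,\eta]$, for any sufficiently small $\eta>0$. The eigenvalues of $W$ move by at most $4\eta$. Yet, with probability one, Lemma 2 and Theorem 4 give $\epsilon_T^*=O(T^{-v})$.

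The same contrast holds on every ring, square torus, hypercube and complete graph, with lower bound $\frac{N-2}{16N}$. On a triangle, $R_{12}=\{w_{33}\}$ and similarly for the other edges. Its weights are therefore separating exactly when all three are distinct.

## VI. Conclusion

Pairwise payments cannot make distributed SGD truthful on the usual symmetric networks. An arbitrarily small generic change of weights removes the obstruction, provided agents broadcast their iterates.

The positive results concern unilateral deviations in mean estimation with a commonly known $W$. The constants in Theorem 4 are not uniform in $W$, and its payments can be large. We do not settle stochastic gradients on graphs with leaves, or the null set of weights that are neither separating nor edge-homogeneous.

## Appendix

### A. Auxiliary lemma

Say that $x_t$ *tracks* $x^*$ if $\|x_t-x^*\|_2=O(\sqrt{\lambda_t})$ and $\|x_{t+1}-x_t\|_2=O(\lambda_t)$. Adding a process of norm $O(\lambda_t)$ preserves this property.

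**Lemma 5.** Under truthful play, $\theta_t$ and $y_{ij,t}$ are bounded in $L^2$. The processes $r_{i,t}(\zeta_i)$, $q_{i,t}$ and $r_{i,t}(n_{ij})$ track $\mu_i/N$, $\sum_{m\ne i}\mu_m/N$ and $h_{ij}^\top\mu/N$, respectively. Moreover, $h_{ij}\ge0$ and $h_{ij}+h_{ji}=\mathbf 1$ on $U$.

*Proof.* By Gershgorin's theorem, all eigenvalues of $W$ and $B_{ij}$ exceed $2\lambda_0-1$. By connectivity, those of $B_{ij}$ and of $W|_{\mathbf 1^\perp}$ are below 1. Hence $B_{ij}-\lambda_tI$ and $(W-\lambda_tI)|_{\mathbf 1^\perp}$ are contractions, uniformly in $t$. Since $\lambda_t/\lambda_{t+1}\to1$, any inputs bounded in $L^2$ give
$$\|\beta_t\|_2=O(\lambda_t),\qquad \|\theta_t-\bar\theta_t\mathbf 1\|_2=O(\lambda_t). \tag{5}$$
In particular, $n_{ij}$ and $y_{ij}$ are bounded in $L^2$.

Suppose $s_0=0$ and $s_{t+1}=(1-\lambda_t)s_t+\lambda_tu_t$, where the $u_t$ are i.i.d. with mean $u^*$ and bounded second moment. Then $\varepsilon_t=\mathbb E(s_t-u^*)^2$ satisfies
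$$\varepsilon_{t+1}\le(1-\lambda_t)\varepsilon_t+C\lambda_t^2 .$$
Since $\lambda_t/\lambda_{t+1}=1+o(\lambda_t)$, the ratio $\varepsilon_t/\lambda_t$ is bounded. Thus $s_t$ tracks $u^*$. Apply this to $s_t=\mathbf 1^\top\theta_t$, keeping only the relevant inputs, and use (5). This gives the first two tracking claims and the boundedness of $\theta_t$.

For the third, let $\vartheta$ solve (1) with input $n_{ij}$ at $i$ and zero elsewhere. Since $h_{ij}^\top B_{ij}=h_{ij}^\top-b_{ij}^\top$, the process $s_t=\mathbf 1^\top\vartheta_t+h_{ij}^\top\beta_t$ obeys
$$s_{t+1}=(1-\lambda_t)s_t+\lambda_th_{ij}^\top\zeta_t .$$
By (5), $r_{i,t}(n_{ij})=s_t/N+O(\lambda_t)$ in $L^2$, as required.

Finally, $h_{ij}=\sum_{p\ge0}B_{ij}^pb_{ij}\ge0$ and $(I-B_{ij})\mathbf 1=b_{ij}+b_{ji}$. ∎

### B. Proof of Lemma 1

The process $\tilde\theta=\theta_U-\beta$ starts at zero and satisfies
$$\tilde\theta_{t+1}=(B_{ij}-\lambda_tI)\tilde\theta_t+b_{ij}\theta_{i,t}+b_{ji}\theta_{j,t}.$$
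Row $i$ of (1) reads
$$\theta_{i,t+1}=(w_{ii}-\lambda_t)\theta_{i,t}+w_{ij}\theta_{j,t}+b_{ij}^\top\tilde\theta_t+\lambda_ty_{ij,t},$$
and similarly for $j$. So $(\theta_i,\theta_j,\tilde\theta)$ solves (1) with inputs $(y_{ij},y_{ji},0)$. Conversely, the first equation determines $\tilde\theta$ linearly from $(\theta_i,\theta_j)$, and the second then determines $y_{ij}$. ∎

### C. Proof of Lemma 2

*Condition (S1).* Suppose $\rho\in\bigcap_{k\sim i}R_{ik}$. Fix $j\sim i$ and put $\psi=\psi_{ij}^\rho$. Since $b_{ij}^\top\psi=|\psi|^2>0$, we have $\psi(k)\ne0$ for some neighbor $k\ne j$ of $i$. So the weights lie in the set $Z_{ijk}$ on which some eigenvalue of $B_{ik}$ is also an eigenvalue of $B_{ij}$, with a $B_{ij}$-eigenvector that is nonzero at $k$.

Fix all edge weights except $w=w_{ik}$. Then $B_{ik}$ is constant, and $B_{ij}=B'-we_ke_k^\top$ for a constant symmetric $B'$. If $\psi,\psi'$ are eigenvectors of $B_{ij}$ with the same eigenvalue at weights $w,w'$, symmetry gives
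$$(w-w')\,\psi(k)\psi'(k)=0 .$$
Each eigenvalue of $B_{ik}$ therefore accounts for at most one value of $w$ in $Z_{ijk}$. The set $Z_{ijk}$ is semialgebraic, and it is null by Fubini's theorem. A null semialgebraic set has null closure.

*Condition (S2).* Put $V=V_{ij}$, which we may assume nonempty, and $L=I-W_{VV}$. The set $V$ is a union of components of $G-\{i,j\}$. So (S2) says that $b_{ij}$ is a cyclic vector for $L$. This is the nonvanishing of a polynomial in the weights, and it suffices to exhibit one real choice of weights for which it holds.

Take a spanning tree of $G[V\cup\{i\}]$ and give all other edges weight zero. Then $b_{ij}=L\mathbf 1$. Grow the tree from $i$, one leaf at a time, maintaining that $L$ is positive definite with cyclic vector $\mathbf 1$.

Attaching a leaf with weight zero gives $L\oplus0$. The vector $\mathbf 1$ is cyclic for this matrix, because the two blocks have disjoint spectra. It remains cyclic for a small positive weight, and the new matrix is positive definite. At the end $L$ is invertible, so $L\mathbf 1$ is cyclic as well. ∎

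### D. Proof of Lemma 3

Let $d=|R_i|$ and $\chi(X)=\prod_{\rho\in R_i}(X-\rho)$. Define an operator on sequences by $(\mathcal Du)_t=u_{t+1}+\lambda_tu_t$, and write $\lambda$ for the sequence of stepsizes.

*Step 1: an invertibility statement.* We claim that for large $S$, the map
$$Q\mapsto\big((Q(\mathcal D)\lambda)_t\big)_{t=S}^{S+d} \tag{6}$$
is invertible on polynomials of degree at most $d$, with inverse of norm at most $S^{O(1)}$.

Extend $\lambda(t)=\lambda_0(t+1)^{-v}$ analytically to $\operatorname{Re}t>0$. Put $F_p=(\mathcal D-1)^p\lambda$ and $\tilde F_p(x)=F_p(Sx)/\lambda_S^{p+1}$. Then
$$\tilde F_{p+1}(x)=\frac{\tilde F_p(x+1/S)-\tilde F_p(x)}{\lambda_S}+\tilde F_0(x)\tilde F_p(x).$$
By induction on $p$, $\tilde F_p(x)\to x^{-v(p+1)}$ locally uniformly on $\operatorname{Re}x>0$ as $S\to\infty$. Indeed, Cauchy's estimate bounds the fraction by $O(1/(S\lambda_S))$, which tends to zero because $v<1$.

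All derivatives converge too. With $\Delta$ the forward difference, for $0\le p,s\le d$,
$$\frac{S^s(\Delta^sF_p)(S)}{\lambda_S^{p+1}}\ \longrightarrow\ \prod_{c=0}^{s-1}\big(-v(p+1)-c\big).$$
The limit matrix is row-equivalent to a Vandermonde matrix with distinct nodes $-v(p+1)$, so it is invertible. The differences at $S$ are a fixed invertible transformation of the values at $S,\dots,S+d$. Undoing the scalings proves the claim.

*Step 2: one functional for each mode.* For a sequence $y$, let $Q_y$ be the unique polynomial of degree at most $d$ satisfying
$$Q_y(\mathcal D)\lambda=\chi(\mathcal D)(\lambda y)\quad\text{at } t=S,\dots,S+d,$$
where $\lambda y$ is the termwise product. For $\rho\in R_i$, put $\Lambda_\rho(y)=Q_y(\rho)/\chi'(\rho)$. This is a linear functional of $y_S,\dots,y_{S+2d}$ with coefficients bounded by $S^{O(1)}$, and $2d<K$.

Fix $k\sim i$ and let $\beta$ be the process (3) for the pair $(i,k)$. For $t\ge S$, put
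$$\tilde y_t=\mathbb E[y_{ik,t}\mid\mathcal F_S],\qquad x_t^\rho=(\psi_{ik}^\rho)^\top\mathbb E[\beta_t\mid\mathcal F_S].$$
By (3), for $t\ge S$,
$$\lambda\tilde y=\mu_i\lambda+\sum_{\rho\in R_i}x^\rho,\qquad (\mathcal D-\rho)x^\rho=\big((\psi_{ik}^\rho)^\top\mu\big)\lambda .$$
Applying $\chi(\mathcal D)$ to the first identity gives
$$Q_{\tilde y}(X)=\mu_i\chi(X)+\sum_{\rho\in R_i}\big((\psi_{ik}^\rho)^\top\mu\big)\frac{\chi(X)}{X-\rho}.$$
Evaluating at $\rho$ yields, for every $k\sim i$,
$$\mathbb E[\Lambda_\rho(y_{ik})\mid\mathcal F_S]=(\psi_{ik}^\rho)^\top\mu. \tag{7}$$

*Step 3: cancellation.* Put $j=\pi_m(i)$. By (S2), write $e_m=\sum_{\rho\in R_{ij}}c_\rho\psi_{ij}^\rho$. By (S1), for each $\rho\in R_{ij}$ there is a neighbor $k(\rho)\ne j$ of $i$ with $\psi_{ik(\rho)}^\rho=0$. Define
$$\Gamma_{ij}^m=\sum_{\rho\in R_{ij}}c_\rho\Lambda_\rho,\qquad \Gamma_{ik}^m=-\sum_{\rho:\,k(\rho)=k}c_\rho\Lambda_\rho\quad(k\ne j).$$
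These functionals sum to zero, and (7) gives the stated conditional means. ∎

### E. Proof of Lemma 4

By linearity, it suffices that the expression for $l$ vanish when all inputs except $z_l$ are zero. Consider that case.

The matrix $W-\lambda_tI$ is nonnegative with row sums below one. By induction, for $i\ne l$, $\theta_{i,t}$ is a nonnegative combination of $\theta_{l,1},\dots,\theta_{l,t-1}$ with total weight at most one. Viewing trajectories as vectors in $\mathbb R^S$, we get $\theta_i=M_{il}\theta_l$, where $M_{il}$ is strictly lower triangular and substochastic. Also $r_{l,S}(z_l)=o_{l,S}=\omega_l^\top\theta_l$ for a fixed $\omega_l$ with $\|\omega_l\|_1\le1$.

Writing $A_i^m=\alpha_i^\top\theta_i$, it is enough to solve
$$\alpha_l-\sum_{i:\,\pi_m(i)=l}M_{il}^\top\alpha_i=p_{lm}\omega_l\qquad(l\ne m).$$
Write the left side as $(I-\mathcal M)\alpha$. Strict triangularity gives $\mathcal M^S=0$. The operator $\mathcal M$ does not increase $\sum_i\|\alpha_i\|_1$, because each $i$ occurs in exactly one sum. Hence $(I-\mathcal M)^{-1}=\sum_{s<S}\mathcal M^s$ exists and has norm at most $S$. ∎

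### F. Proof of Theorem 1

*Step 1: one forgery for all edges.* Let $a_{ij}$ be the residual $y_{ij}$ under the noiseless input $z\equiv\mathbf 1$. Under this input all agents follow the same trajectory $s$. By Lemma 1, $(a_{ij},a_{ji})$ is the unique pair of inputs at $i$ and $j$, with zero elsewhere, that yields $\theta_i=\theta_j=s$.

The map from these two inputs to $(\theta_i,\theta_j)$ involves only the $\{i,j\}$ blocks of polynomials in $W$. By edge-homogeneity, it is the same for all $j\sim i$. Hence $a_{ij}=a_i$ does not depend on $j$. Lemma 5, with $\sigma=0$, gives
$$r_{i,T}(a_i)\to\gamma_i:=\frac{1+h_{ij}^\top\mathbf 1}{N}\in(0,1),\qquad \gamma_i+\gamma_j=1\quad(j\sim i). \tag{8}$$

*Step 2: the payments cancel.* For a deterministic input $u$, let $\mathcal P_{ij}(u)$ be the expectation of $P_{ij}$ under $z=u+\xi$, and let $\mathcal P_i=\sum_{j\sim i}\mathcal P_{ij}$. Write $a_ie_i$ for the input equal to $a_i$ at $i$ and zero elsewhere.

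By Step 1, the input $\mathbf 1-a_ie_i-a_je_j$ leaves $\theta_i$ and $\theta_j$ at zero. So $a_ie_i+\xi$ and $\mathbf 1-a_je_j+\xi$ produce identical iterates at $i$ and $j$. This gives
$$\mathcal P_{ij}(a_ie_i)+\mathcal P_{ji}(\mathbf 1-a_je_j)=0 .$$
Sum over ordered adjacent pairs, and use budget balance at the inputs $0$ and $\mathbf 1$:
$$\sum_i\big[\mathcal P_i(a_ie_i)-\mathcal P_i(0)\big]+\sum_i\big[\mathcal P_i(\mathbf 1-a_ie_i)-\mathcal P_i(\mathbf 1)\big]=0. \tag{9}$$

*Step 3: the gains do not cancel.* Suppose the payment is $\epsilon$-incentive compatible against shifts. By Lemma 5, the contribution of $\xi$ to $o_{i,T}$ vanishes in $L^2$. The $o(1)$ terms below come from the losses alone, so they do not depend on the payment.

At $\mu=0$, agent $i$ can shift its mean input to $\gamma_i$, moving the limiting model to $\gamma_i/N$. Therefore
$$\mathcal P_i(0)\le\frac{\gamma_i^2}{2N^2}+\mathcal P_i(\gamma_ie_i)+\epsilon+o(1).$$
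At $\mu=\gamma_ie_i$, it can shift its mean input to $a_i$. By (8), this moves the limiting model to its own optimum. Therefore
$$\frac{\gamma_i^2}2\Big(1-\frac1N\Big)^2+\mathcal P_i(\gamma_ie_i)\le\mathcal P_i(a_ie_i)+\epsilon+o(1).$$
Adding the two inequalities gives
$$\mathcal P_i(a_ie_i)-\mathcal P_i(0)\ge\frac{N-2}{2N}\gamma_i^2-2\epsilon-o(1).$$
The profiles $\mathbf 1$ and $\mathbf 1-\gamma_ie_i$ give the same bound for $\mathcal P_i(\mathbf 1-a_ie_i)-\mathcal P_i(\mathbf 1)$. Substituting into (9),
$$4N\epsilon\ge\frac{N-2}N\sum_i\gamma_i^2-o(1). \tag{10}$$
By (8), $\gamma_i^2+\gamma_j^2\ge\frac12$ on each of the $N\bar d/2$ edges. Hence $d_{\max}\sum_i\gamma_i^2\ge N\bar d/4$, which proves (4). ∎

### G. Proof of Theorem 2

Form a graph $\tilde G$ with vertices $(k,i,c)$, where $k\ne i$ and $c\in\{0,1\}$. Such a vertex represents agent $k$ when $i$ deviates and everyone else has mean $c$. For each edge $\{k,l\}$ of $G$ and each $c$, join, with weight $w_{kl}$,

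- $(k,i,c)$ to $(l,i,c)$ for every $i\notin\{k,l\}$;
- $(k,l,c)$ to $(l,k,1-c)$.

Each copy of $k$ is adjacent to exactly one copy of each neighbor of $k$. Run (1) on $\tilde G$ with constant input $c$ at $(k,i,c)$, and let $x(k,i,c)$ be the resulting trajectory. Let $\theta^\xi$ solve (1) on $G$ with input $\xi$.

In scenario $(i,c)$, all agents other than $i$ are truthful with mean $c$. Agent $i$ sends $x(i,j,1-c)+\theta_i^\xi$ to each neighbor $j$. By induction on time, every $k\ne i$ follows $x(k,i,c)+\theta_k^\xi$. Agent $i$ can compute $\theta_i^\xi$ online by subtracting the deterministic parts from its samples and received messages.

On the edge $\{i,j\}$, scenarios $(i,0)$ and $(j,1)$ produce identical messages. Hence (9) holds with scenarios $(i,0)$ and $(i,1)$ in place of $a_ie_i$ and $\mathbf 1-a_ie_i$.

By Lemma 5, each component of $\tilde G$ converges to its fraction of vertices with $c=1$. Every component contains both values of $c$: from $(k,i,c)$, follow a path of $G$ from $k$ to $i$. So $o_{i,T}$ has a limit $\gamma_i\in(0,1)$ in scenario $(i,0)$. Flipping $c$ is an automorphism of $\tilde G$, so the limit in scenario $(i,1)$ is $1-\gamma_i$. The argument of Appendix F now gives (10), which proves the first claim.

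If $G$ is 2-connected and $j\sim i$, all trajectories used in scenarios $(i,0)$ and $(j,1)$ belong to one component. Then $\gamma_i+\gamma_j=1$, and (4) follows as before. ∎

### H. Proof of Theorem 3

If the agents in $U$ are truthful, (2) and (3) give
$$y_{ij}=z_i+\sum_{\rho\in R_{ij}}\big((\psi_{ij}^\rho)^\top\mu\big)\phi^\rho. \tag{11}$$
We have $\phi_0^\rho=0$, and for $t\ge1$, $\phi_t^\rho$ is a polynomial in $\rho$ of degree exactly $t-1$. Since $T>|R_i|$, the constant sequence $1$ and the sequences $\phi^\rho$, $\rho\in R_i$, are linearly independent on $0\le t<T$.

*Decoding.* In a truthful run, (11) and (S2) show that $y_{ij}$ determines $\mu_i$ and every $\mu_m$ with $m\in V_{ij}$. Since $V_{ij}\cup V_{ji}=U$, each edge determines all of $\mu$.

*Testing.* Say that $y_{ij}$ *passes* if it equals a constant in $[0,1]$ plus a combination of the $\phi^\rho$, $\rho\in R_{ij}$. Suppose only $i$ deviates and $y_{ij}$ passes for every $j\sim i$. By (11), linear independence and (S1), $z_i$ is then a constant in $[0,1]$.

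*Payments.* For constant inputs $x\in[0,1]^N$, write $o_{i,T}=\sum_m\kappa_{im}x_m$. The coefficients are nonnegative and sum to at most one. Put
$$H_i(x)=\tfrac12\kappa_{ii}(1-\kappa_{ii})x_i^2-\kappa_{ii}x_i\sum_{m\ne i}\kappa_{im}x_m .$$
Then $f_i(o_{i,T})+H_i(x)$ equals $\frac12\kappa_{ii}(x_i-\mu_i)^2$ plus terms free of $x_i$.

Route each monomial of $H_i$ along a fixed simple path from $i$ to an agent whose variable does not occur in it. Such an agent exists because $N\ge3$. The monomials of $H_i$ have total absolute value at most one, so the net flow on each edge has absolute value at most $N$.

If an edge's iterates match a truthful run with profile $x$, the edge pays this flow at $x$; otherwise it pays zero. In addition, $i$ pays $j$ a fine of $2N^2+1$ whenever $y_{ij}$ fails. These payments are pairwise and bounded by $3N^2$.

*Incentives.* Suppose only $i$ deviates. It collects no fine, since every $y_{ji}$ is unchanged. If it is fined, its cost is at least $N^2+1$, whereas its truthful cost is at most $N^2+\frac12$. Otherwise its input is a constant $x_i\in[0,1]$, and every edge decodes $(x_i,\mu_{-i})$. Its cost is then $\frac12\kappa_{ii}(x_i-\mu_i)^2$ plus terms free of $x_i$, which truthful play minimizes. ∎

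### I. Proof of Theorem 4

Let agent $l$ deviate. Below, "constant" means independent of its deviation.

*Step 1: the expected price.* In step 2 of the mechanism, agent $l$ pays the net amount
$$\sum_{m\ne l}A_l^m\sum_{k\sim l}\Gamma_{lk}^m(y_{lk})-\sum_{i\sim l}\sum_{m\ne i}A_i^m\,\Gamma_{il}^m(y_{il}).$$
Since $\sum_k\Gamma_{lk}^m=0$, the input $z_l$ cancels from $\sum_k\Gamma_{lk}^m(y_{lk})$. It does not enter $y_{il}$ either. So every factor multiplying an $A$ has its truthful value on every sample path.

The $A$'s are square-integrable and $\mathcal F_S$-measurable. By Lemmas 3 and 4, the expected net amount is
$$\sum_{m\ne l}\mu_m\,\mathbb E\Big[A_l^m-\sum_{i:\,\pi_m(i)=l}A_i^m\Big]=p\,\mathbb E[r_{l,S}(z_l)]+\text{constant},$$
where $p=\sum_{m\ne l}p_{lm}\mu_m$. The terms with $m=l$ contribute nothing, because $\pi_l(i)\ne l$.

*Step 2: reduction to two variables.* What $l$ receives in step 1 of the mechanism depends only on residuals $y_{il}$, so it is constant. Put
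$$x=r_{l,S}(z_l),\qquad x'=r_{l,T}(z_l)-x,\qquad \nu_t=r_{l,t}(n_{lj(l)}).$$
Then $J_l=\mathbb E\,\Phi(x,x')+\text{constant}$, where
$$\Phi(x,x')=\tfrac12(x+x'+q_{l,T}-\mu_l)^2+\tfrac{N-1}2(x+\nu_S)^2+\tfrac1{2\delta}(x'+\nu_T-\nu_S)^2+px .$$
The random coefficients of $\Phi$ do not depend on the deviation.

Mark truthful values, on the same samples, with a superscript $0$. The gradient of $\Phi$ at the truthful point is $(g,g')$, where
$$g=o_{l,T}^0-\mu_l+(N-1)\hat r_{l,S}^0+p,\qquad g'=o_{l,T}^0-\mu_l+\frac{\hat r_{l,T}^0-\hat r_{l,S}^0}{\delta}.$$
By Lemma 5, $o_{l,t}^0$ tracks $\bar\mu$ and $\hat r_{l,t}^0$ tracks $(\mu_l+h_{lj(l)}^\top\mu)/N$. The choice of $p_{lm}$ gives
$$\bar\mu-\mu_l+\frac{N-1}N\big(\mu_l+h_{lj(l)}^\top\mu\big)+p=0 .$$
Hence $\mathbb Eg^2=O(\lambda_S)=O(\delta)$. The two tracking bounds together give $\|\hat r_{l,T}^0-\hat r_{l,S}^0\|_2=O(\delta)$, so $\mathbb Eg'^2=O(1)$.

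*Step 3: conclusion.* Let $X$ and $X'$ be the changes in $x$ and $x'$ caused by the deviation. Expand $\Phi$ at the truthful point and drop the nonnegative term $\frac12(X+X')^2$. On every sample path,
$$\begin{aligned}\Phi-\Phi^0&\ge gX+g'X'+\tfrac{N-1}2X^2+\tfrac1{2\delta}X'^2\\&\ge-\frac{g^2}{N-1}-\delta g'^2+\tfrac{N-1}4X^2+\tfrac1{4\delta}X'^2 .\end{aligned}$$
Taking expectations gives $J_l-J_l^0\ge-O(\delta)$, which is part 1.

If $J_l\le J_l^0$, the same inequality gives $\mathbb EX^2=O(\delta)$ and $\mathbb EX'^2=O(\delta^2)$. Part 2 follows from $o_{l,T}=o_{l,T}^0+X+X'$.

Under truthful play, all factors in the mechanism are Gaussian, so their $L^4$ and $L^2$ norms are comparable. The payments in step 1 have norm $O(1)$. By Lemmas 3–5, each product in step 2 has factors of norm $O(S)$ and at most $S^{O(1)}$. This proves part 3. ∎
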